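# A Sharp Sparsity-Budget Threshold for Newton-Direction-Based ReLU-Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative $s$-sparse signal is determined by $2s+1$ suitable linear measurements, whatever its length $n$. The guarantees for ReLU-thresholding, however, rest on restricted isometry and use on the order of $s\log(n/s)$ measurements. We ask when Newton-Direction-Based ReLU-Thresholding (NDRT) can recover all such signals, from every initial point, with a number of measurements independent of $n$. This is possible exactly when the algorithm keeps $k\ge 2s+1$ entries per iteration, and then $2s+1$ measurements are necessary and sufficient. For $k\le 2s$, no choice of matrix, stepsize and regularization parameter avoids growth with $n$. The same threshold holds for the pursuit variant NDRTP with bounded normalized stepsize. For $k=s$ we determine the required number of measurements up to a factor $O(\log 2s)$. For fixed $s$ and all $k\le 2s$, we determine it for NDRT up to a factor $O(\log\log n)$ when the regularization is small and the stepsize satisfies a descent condition.

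## 1 Introduction

Let $x\in\mathbb R^n$ be a nonnegative signal with at most $s$ nonzero entries, observed through
$$y=Ax,\qquad A\in\mathbb R^{m\times n}.$$
Nonnegativity changes how many measurements a convex decoder needs. For signed signals, uniform recovery by $\ell_1$-minimization requires $m$ of order $s\log(n/s)$ [13]. For nonnegative signals, a Vandermonde or trigonometric matrix with $2s+1$ rows suffices for every $n$ [11, 14]. Nonnegative least squares (NNLS) can then serve as the decoder [12, 21].

Thresholding algorithms use nonnegativity through the rectified linear unit (ReLU) $\Psi(u)=\max\{u,0\}$; see, e.g., [16]. Building on the Newton-step methods of Meng and Zhao [19], Bian, Sun, Zhao, Zhou and Meng [5] introduced the iteration
$$x^{(p+1)}=\mathcal H_k\Big(\Psi\big(x^{(p)}+\lambda(A^\top A+\varepsilon I)^{-1}A^\top(y-Ax^{(p)})\big)\Big),$$
called NDRT, and a variant NDRTP that adds an NNLS step. Here $\mathcal H_k$ keeps $k$ entries of largest magnitude, and we call $k\ge s$ the *budget*. Let $\sigma_1,\sigma_m$ be the extreme singular values of $A$, and let $\delta_{3k}$ be its restricted isometry constant of order $3k$. By [5, Theorems 3.2 and 3.5], both algorithms converge to every nonnegative $k$-sparse signal, from every initial point, if
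$$\delta_{3k}+\sigma_1^2-\sigma_m^2<\frac1{\sqrt3},\qquad \sigma_m^2+\frac{\sigma_m^2}{\sigma_1^2}\varepsilon\le\lambda\le\sigma_m^2+\varepsilon. \tag{1}$$
This condition forces $m$ to be at least of order $k\log(n/k)$, just as for signed signals. It is therefore natural to ask whether the ReLU step can remove the dependence on $n$, and what budget this takes.

Enlarging the budget is a known remedy for poor conditioning. Jain, Tewari and Kar [17] showed that hard thresholding succeeds when $k/s$ exceeds a constant times the squared restricted condition number. Liu and Barber [18] proved that this order is necessary in the worst case. These results do not answer our question. For fixed $m$, the restricted condition number tends to infinity with $n$, so they provide no bounded budget. Moreover, a worst-case lower bound exhibits one bad instance, whereas a lower bound on $m$ must exclude every matrix.

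Let $m^*(s,k,n)$ be the least number of measurements for which some matrix and some parameters give recovery from every initial point (Definition 2.3). Our contributions are as follows.

- If $k\ge 2s+1$, then $m^*(s,k,n)=2s+1$ for both algorithms (Theorem 3.2).
- If $s\le k\le 2s$, then $m^*(s,k,n)\to\infty$ as $n\to\infty$ (Theorem 3.5). Thus a single extra retained entry separates bounded from unbounded measurement complexity. Without the ReLU step, no fixed budget gives a bounded number of measurements (Remark 3.6).
- For the usual budget $k=s$, both algorithms need $m\ge c\,s\log n/\log(2s)$ (Theorem 4.1). The order obtained from (1) is therefore optimal up to a factor $O(\log 2s)$.
- For all $k\le 2s$, NDRT with $\varepsilon\le\sigma_m^2$ and a stepsize satisfying a descent condition needs $m\ge c\log n/(s^2+\log\log n)$ (Theorem 4.3).

The first statement combines classical facts about trigonometric polynomials with the descent and fixed-point analysis of hard thresholding [3, 4, 6, 9]. The main work lies in the lower bounds.

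Section 2 fixes notation and recalls the algorithms. Section 3 proves the threshold, Section 4 gives the quantitative bounds, and Section 5 concludes.

## 2 Preliminaries and Algorithms

### 2.1 Notation and basic inequalities

Throughout, $1\le s\le k\le n$, and $\|\cdot\|$ is the Euclidean norm. The set of nonnegative $k$-sparse vectors in $\mathbb R^n$ is denoted by $\mathcal C_k$. The squared distance from $u$ to the nonnegative vectors supported in $T$ is $\|u\|^2-\|\Psi(u)_T\|^2$. Hence $\mathcal H_k(\Psi(u))$ is a nearest point of $\mathcal C_k$ to $u$.

We use the standard volume bound.

**Lemma 2.1.** *In a normed space of dimension $d$, a subset of the unit ball with pairwise distances at least $\eta$ has at most $(1+2/\eta)^d$ points. Consequently, every subset of the unit ball contains an $\eta$-net of at most this size.*

Given vectors $c_1,\dots,c_n\in\mathbb R^m$ and $W\subseteq[n]$, let $F_W=\operatorname{span}\{c_t:t\in W\}$. If $c_i,c_j\notin F_W$, let $\vartheta(i,j\mid W)\in[0,\pi]$ be the angle between their orthogonal projections onto $F_W^\perp$.

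Suppose that the vectors indexed by $U$ are linearly independent. Let $(d_t)_{t\in U}$ be their dual basis in $F_U$, and put $r_t=d_t/\|d_t\|$. For $i\in U$, define $v^i\in\mathbb R^n$ by $v^i_t=\langle r_i,d_t\rangle$ for $t\in U$ and $v^i_t=0$ otherwise. Then
$$\sum_{t\in U}v^i_tc_t=r_i,\qquad r_i\perp F_{U\setminus\{i\}},\qquad v^i_i=\|d_i\|=\frac1{\operatorname{dist}(c_i,F_{U\setminus\{i\}})}. \tag{2}$$

**Lemma 2.2.** *Let $i,j\in U$ be distinct, $W=U\setminus\{i,j\}$ and $\vartheta=\vartheta(i,j\mid W)$. Then the angle between $r_i$ and $-r_j$ is $\vartheta$, and*
$$\operatorname{dist}(c_i,F_{U\setminus\{i\}})=\operatorname{dist}(c_i,F_W)\sin\vartheta .$$

*Proof.* In the plane $F_U\cap F_W^\perp$, the vectors $d_i,d_j$ form the dual basis of the projections of $c_i,c_j$. Both claims are immediate in this plane. ∎

### 2.2 Algorithms

For $y=Ax$, both algorithms depend on $A$ only through $A^\top A$, so we assume that $A$ has full row rank. For $\lambda,\varepsilon>0$, put
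$$B=\sqrt\lambda\,(AA^\top+\varepsilon I)^{-1/2}A,\qquad M=B^\top B=\lambda(A^\top A+\varepsilon I)^{-1}A^\top A .$$
The columns of $A$ and $B$ are $a_t$ and $b_t$, and $\ker A=\ker B$. We write
$$L_q=\max\{\|Bv\|^2:\|v\|=1,\ \|v\|_0\le q\}.$$

At the current point $z$, both algorithms compute
$$u=z+M(x-z).$$

- **NDRT** moves to $\mathcal H_k(\Psi(u))$.
- **NDRTP** selects the index set $T$ of $k$ largest entries of $\Psi(u)$. It moves to a minimizer of $\|y-Aw\|$ over all $w\ge0$ supported in $T$.

We place no restriction on the parameters of NDRT. For NDRTP we fix a constant $\Lambda\ge1$ and require
$$\lambda\max_t\|a_t\|^2\le\Lambda(\sigma_m^2+\varepsilon). \tag{3}$$
Condition (1) implies (3) with $\Lambda=2$. In statements about NDRT, $\Lambda$ is to be read as $1$.

**Definition 2.3.** An algorithm *recovers $\mathcal C_s$* if its iterates converge to $x$ for every $x\in\mathcal C_s$, every initial point and every way of breaking ties. For each of the two algorithms, $m^*(s,k,n)$ is the least $m$ such that it recovers $\mathcal C_s$ with budget $k$ for some $A\in\mathbb R^{m\times n}$ and some permitted $\lambda,\varepsilon$.

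## 3 Analysis of Algorithms

We begin with three necessary conditions for recovery. The proof of the third adapts the two-step energy used for symmetric threshold networks [15].

**Lemma 3.1.** *Suppose that NDRT or NDRTP recovers $\mathcal C_s$ with budget $k$.*

*(a) Any $\min\{k,2s+1\}$ columns of $A$ are linearly independent.*

*(b) If $k\le2s$, no $(k+1)$-sparse vector in $\ker A$ has entries of both signs.*

*(c) In the case of NDRT, $\|b_t\|^2\le2$ for all $t$.*

*Proof.* Let $v\neq0$ be a null vector violating (a) or (b). After replacing $v$ by $-v$ if necessary, it has at most $s$ positive entries and at most $k$ negative entries. Then $x=\Psi(v)\in\mathcal C_s$ and $z=\Psi(-v)\in\mathcal C_k$ are distinct and satisfy $Ax=Az$. The constant sequence $z$ is a run of either algorithm, a contradiction.

For (c), define the symmetric function
$$E(z,w)=\tfrac12\|z-w\|^2+\langle z-x,M(w-x)\rangle .$$
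For fixed $z$, it differs from $\frac12\|w-z-M(x-z)\|^2$ by a constant. Thus $x^{(p+1)}$ minimizes $E(x^{(p)},\cdot)$ over $\mathcal C_k$. By symmetry, $E(x^{(p)},x^{(p+1)})$ is nonincreasing in $p$ whenever $x^{(0)}\in\mathcal C_k$, and recovery makes it tend to $0$. Taking $x$ to be the $t$-th standard basis vector and $x^{(0)}=0$ gives
$$0\le E(0,x^{(1)})\le E(0,2x)=2-\|b_t\|^2 .\qquad∎$$

We first treat budgets above the threshold.

**Theorem 3.2.** *Let $m=2s+1\le k\le n$ and $\omega_t=2\pi t/n$, and let $A$ have the columns*
$$a_t=\sqrt{2/m}\,\big(1/\sqrt2,\ \cos\omega_t,\ \sin\omega_t,\ \dots,\ \cos s\omega_t,\ \sin s\omega_t\big)^\top .$$
*For every $\varepsilon>0$ and $0<\lambda<(n/m+\varepsilon)/(2k)$, both algorithms recover $\mathcal C_s$, and NDRTP does so in finitely many iterations. Hence $m^*(s,k,n)=2s+1$.*

*Proof.* The columns have unit norm and $AA^\top=(n/m)I$. Thus (3) holds, $M=\lambda(n/m+\varepsilon)^{-1}A^\top A$, and $L_{2k}<1$. Any $m$ columns are independent, because a nonzero trigonometric polynomial of degree at most $s$ has at most $2s$ zeros in a period.

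Fix $x\in\mathcal C_s$ and put $f(z)=\frac12\|B(z-x)\|^2$. Since the first row of $A$ is constant, $f$ has bounded sublevel sets in the nonnegative orthant. Its only zero there is $x$. Indeed, let
$$P(\omega)=\prod_{j\in\operatorname{supp}x}\big(1-\cos(\omega-\omega_j)\big).$$
If $z\ge0$ and $Az=Ax$, then $\sum_tP(\omega_t)z_t=\sum_tP(\omega_t)x_t=0$. Hence $\operatorname{supp}z\subseteq\operatorname{supp}x$, and independence gives $z=x$.

Let $z\in\mathcal C_k$ and $g=M(x-z)$, and let $w$ be a nearest point of $\mathcal C_k$ to $z+g$. From $\|w-z-g\|\le\|g\|$ we get $\langle g,w-z\rangle\ge\frac12\|w-z\|^2$. Therefore
$$f(w)\le f(z)-\tfrac12(1-L_{2k})\|w-z\|^2. \tag{4}$$

We claim that if $z$ itself is such a nearest point, then $z=x$. In that case $g$ vanishes on $\operatorname{supp}z$. If $\|z\|_0=k\ge m$, then $A(x-z)$ is orthogonal to $m$ independent columns, so $f(z)=0$. If $\|z\|_0<k$, then also $g\le0$, and
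$$2f(z)=\langle g,x-z\rangle=\langle g,x\rangle\le0 .$$
This proves the claim.

For NDRT, (4) shows that the iterates are bounded and that $x^{(p+1)}-x^{(p)}\to0$. Every accumulation point $z$ is therefore a nearest point of $\mathcal C_k$ to $z+M(x-z)$, and so equals $x$.

For NDRTP, the NNLS step minimizes $f$ over a set containing the corresponding NDRT update $w$, so $f(x^{(p+1)})\le f(w)$. For $p\ge1$, the values $f(x^{(p)})$ are nonincreasing and are determined by the selected index sets. Two consecutive values must therefore coincide. At that iteration, (4) gives $w=x^{(p)}$, and hence $x^{(p)}=x$. All later iterates have $f=0$ and equal $x$.

The lower bound $m^*\ge2s+1$ is Lemma 3.1(a). ∎

We now turn to budgets $k\le2s$. By the *normalized columns* we mean $b_t/\|b_t\|$ for NDRT and $a_t/\|a_t\|$ for NDRTP. The next lemma converts recovery into a sign restriction on the vectors $v^i$.

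**Lemma 3.3.** *Suppose that the algorithm recovers $\mathcal C_s$ with budget $k$. Let $U$ index $k+1$ independent columns, and let $i\in U$.*

*(a) For NDRT, form $r_i$ and $v^i$ from the columns $b_t$. Then at most $k-s$ entries of $v^i$ are smaller than $-\|B^\top r_i\|_\infty$.*

*(b) For either algorithm, form $r_i$ and $v^i$ from the normalized columns. Then at most $k-s$ entries of $v^i$ are smaller than $-2\Lambda$.*

*Proof.* We use one construction in all cases. Let $\tau\geq 0$, and let $v$ be supported in $U$, with $v_i>0$ and $v_t<-\tau$ on a set $J$ of $k-s+1$ indices. Put
$$x_i=v_i,\qquad x_t=|v_t|+\tau+1\quad\text{for }t\in U\setminus(J\cup\{i\}),$$
and $x_t=0$ elsewhere. Then $x\in\mathcal C_s$. The vector $z=x-v\ne x$ has support $T=U\setminus\{i\}$, and its $k$ nonzero entries exceed $\tau$. At $z$, the algorithms compute $u=z+Mv$. We show that a violation of (a) or (b) makes $z$ a fixed point.

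For (a), take $v=v^i$ and $\tau=\|B^\top r_i\|_\infty$. By (2), $Mv=B^\top r_i$ vanishes on $T$, and its other entries are at most $\tau$. Hence $\mathcal H_k(\Psi(u))=z$.

For NDRT, (b) follows from (a). Passing from the normalized columns to the $b_t$ leaves $r_i$ unchanged and divides $v^i_t$ by $\|b_t\|\le\sqrt2$. Also, $\|B^\top r_i\|_\infty\le\sqrt2$.

For NDRTP, let $\alpha=\max_t\|a_t\|$, $v_t=v^i_t/\|a_t\|$ and $\tau=2\Lambda/\alpha$. Then $Av=r_i$, and (3) gives
$$\|Mv\|_\infty=\lambda\|A^\top(AA^\top+\varepsilon I)^{-1}r_i\|_\infty\le\frac{\lambda\alpha}{\sigma_m^2+\varepsilon}\le\frac\tau2 .$$
Thus $u_t>\tau/2$ exactly for $t\in T$, and $T$ is selected. The residual $y-Az=r_i$ is orthogonal to the columns indexed by $T$, so the NNLS step returns $z$. ∎

To contradict Lemma 3.3, we look for a nearly dependent set of columns whose coefficients alternate in sign. We find it by a Ramsey argument in the Erdős–Szekeres tradition; see [8, 20] for related results on homogeneous subsequences of vectors. Here we need to control Euclidean angles.

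**Lemma 3.4.** *For all $m,k\ge1$ and $\theta>0$, there is an integer $N$ with the following property. Given at least $N$ vectors in $\mathbb R^m$, any $k$ of which are independent, there is an index set $U=\{i_0<\dots<i_k\}$ such that*
$$\vartheta\big(i_{t-1},i_t\mid U\setminus\{i_{t-1},i_t\}\big)\le\theta,\qquad t=1,\dots,k. \tag{5}$$

*Proof.* By Lemma 2.1, there is a number $Q=Q(m,\theta)$ such that any $Q+1$ nonzero vectors in $\mathbb R^m$ include two at an angle of at most $\theta$. Color each $(k+1)$-element index set by the least $t$ for which (5) fails, and by $0$ if there is none. For large $N$, Ramsey's theorem gives $Q+k$ indices all of whose $(k+1)$-element subsets have the same color $t$.

Suppose that $t\ge1$. Let $W$ consist of the first $t-1$ and the last $k-t$ of these indices. The remaining $Q+1$ vectors have nonzero projections onto $F_W^\perp$, so two of them satisfy $\vartheta(i,j\mid W)\le\theta$. In $W\cup\{i,j\}$, the indices $i,j$ occupy positions $t-1$ and $t$. This set therefore cannot have color $t$. Hence the common color is $0$. ∎

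**Theorem 3.5.** *Let $s\le k\le2s$. There is a number $N=N(m,k,\Lambda)$ such that, for $n\ge N$, neither algorithm recovers $\mathcal C_s$ with budget $k$, for any $A\in\mathbb R^{m\times n}$ and any permitted $\lambda,\varepsilon$. Thus $m^*(s,k,n)\to\infty$ as $n\to\infty$. Together with Theorem 3.2, this shows that for fixed $k\ge s$,*
$$\sup_n m^*(s,k,n)<\infty\quad\Longleftrightarrow\quad k\ge2s+1 .$$

*Proof.* Let $\theta=1/(4\Lambda k)$, take $N$ from Lemma 3.4, and suppose that recovery holds with $n\ge N$. By Lemma 3.1(a), we may apply Lemma 3.4 to the normalized columns. This gives a set $U$ satisfying (5).

The columns indexed by $U$ are independent. Otherwise they satisfy a linear relation, and by Lemma 3.1(a) all its coefficients are nonzero. Project this relation onto $F_{U\setminus\{i_0,i_1\}}^\perp$. The two surviving projected columns make an acute angle, so their coefficients have opposite signs. This contradicts Lemma 3.1(b).

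By Lemma 2.2 and (5), consecutive vectors in the sequence $(-1)^tr_{i_t}$ make an angle of at most $\theta$. Any two of them therefore make an angle of at most $k\theta\le1/4$. The same lemma and (2) give $\|d_{i_t}\|\ge1/\sin\theta\ge4\Lambda$ for all $t$. Hence, for every even $t$,
$$v^{i_1}_{i_t}=\|d_{i_t}\|\,\langle r_{i_1},r_{i_t}\rangle\le-4\Lambda\cos(1/4)<-2\Lambda .$$
There are $\lfloor k/2\rfloor+1$ even values of $t$. This exceeds $k-s$ because $k\le2s$, contradicting Lemma 3.3(b). ∎

**Remark 3.6.** The threshold is due to the ReLU step. Remove $\Psi$ and the sign constraint in the pursuit step, which gives the algorithms of [19], and fix any budget $k$. Recovery of $\mathcal C_1$ then requires any $k+1$ columns to be independent, and Lemma 3.1(c) keeps its proof. The set $U$ above satisfies $|v^{i_1}_t|>2\Lambda$ for all $t\in U$. In the proof of Lemma 3.3, take $i=i_1$, let $x$ have the single nonzero entry $x_i=v_i$, and put $z=x-v$. This is now a fixed point regardless of the signs of its entries. So, without ReLU, $m$ must grow with $n$ for every fixed budget, even for nonnegative $1$-sparse signals.

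**Remark 3.7.** The fixed points built in Lemma 3.3 involve no ties. NDRTP maps a whole neighborhood of such a point onto it. For NDRT the point is locally attracting when $L_k<2$, since the error on $T$ is multiplied by $I-M_{TT}$ at each step.

## 4 Bounds on the Number of Measurements

Ramsey's theorem yields only very slow growth of $m^*$. We now prove nearly optimal rates in two cases.

### 4.1 The budget $k=s$

The last step of the next proof is a packing argument of the kind used in [13].

**Theorem 4.1.** *If NDRT or NDRTP recovers $\mathcal C_s$ with budget $k=s$, then*
$$m\ge\frac{s\log n}{7\log(3\Lambda s)} .$$

*Proof.* Let $c_t$ be the normalized columns. By Lemma 3.1(a), $m\ge s$. Split the coordinates of $\mathbb R^m$ into $s$ nonempty blocks of size at most $2m/s$. Choose a $1$-net of the unit sphere of each block, with at most $9^{m/s}$ points.

Every $c_t$ has norm at least $s^{-1/2}$ on some block. It therefore has inner product at least $1/(2\sqrt s)$ with some net point. Hence there are a unit vector $w$ and a set $X\subseteq[n]$ such that
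$$|X|\ge\frac{n}{s\,9^{m/s}},\qquad \langle w,c_t\rangle\ge\frac1{2\sqrt s}\quad(t\in X). \tag{6}$$

Assume that $|X|\ge s+1$, and let $U\subseteq X$ have $s+1$ elements. By (6), any linear relation among these columns has coefficients of both signs. They are therefore independent by Lemma 3.1(b). For $i\in U$, Lemma 3.3(b) shows that all entries of $v^i$ are at least $-2\Lambda$. Using (2), we obtain
$$1\ge\langle w,r_i\rangle=\sum_{t\in U}v^i_t\langle w,c_t\rangle\ge\frac{\|d_i\|}{2\sqrt s}-2\Lambda s .$$
Thus $\|d_i\|\le D:=6\Lambda s^{3/2}$.

Let $q=\lceil s/2\rceil$, and let $I,J$ be distinct $q$-element subsets of $X$. Choose $U\supseteq I\cup J$ as above and $i\in I\setminus J$. Taking the inner product with $d_i$ shows that
$$\Big\|\sum_{t\in I}c_t-\sum_{t\in J}c_t\Big\|\ge\frac1D .$$
These sums lie in the ball of radius $q$, so Lemma 2.1 gives
$$\Big(\frac{|X|}q\Big)^q\le\binom{|X|}q\le(1+2qD)^m\le(13\Lambda s^{5/2})^m .$$
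It follows that $|X|\le s(13\Lambda s^{5/2})^{2m/s}$, which also holds when $|X|\le s$. Combining this with (6) and $m\ge s$ yields
$$n\le(1521\,\Lambda^2s^7)^{m/s}\le(3\Lambda s)^{7m/s}.\qquad∎$$

### 4.2 Budgets up to $2s$

Here we use a feature of the Newton direction. The condition number of $BB^\top$ is
$$\kappa=\frac{\sigma_1^2(\sigma_m^2+\varepsilon)}{\sigma_m^2(\sigma_1^2+\varepsilon)}\le\min\Big\{1+\frac{\varepsilon}{\sigma_m^2},\ \frac{\sigma_1^2}{\sigma_m^2}\Big\}.$$
Thus $\kappa\le2$ for every matrix $A$ once $\varepsilon\le\sigma_m^2$.

We replace Ramsey's theorem by a pigeonhole principle that works modulo many subspaces at once. It is similar in spirit to approximate nearest-neighbor structures for flats [1]. The important point is that $|\mathcal F|$ is raised to the power $k+1$ rather than $m$.

**Lemma 4.2.** *Let $\mathcal F$ be a nonempty finite family of $(k-1)$-dimensional subspaces of $\mathbb R^m$, and let $\Pi_F$ be the orthogonal projection onto $F^\perp$. Let $0<\theta\le1$. Among more than*
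$$|\mathcal F|\,(13/\theta)^m\,\big(31|\mathcal F|k^3/\theta\big)^k \tag{7}$$
*vectors outside the union of $\mathcal F$, there are two, $b$ and $b'$, such that the angle between $\Pi_Fb$ and $\Pi_Fb'$ is at most $\theta$ for every $F\in\mathcal F$.*

*Proof.* Put $\eta=\theta/6$. If $u\ne0$ and $\|u-u'\|\le\eta\|u\|$, then the angle between $u$ and $u'$ is at most $\arcsin\eta\le2\eta$.

For each $F\in\mathcal F$, fix an $\eta$-net of the unit sphere of $F^\perp$ with at most $(13/\theta)^m$ points. Given $b$, let $F_0\in\mathcal F$ be a subspace nearest to $b$. Let $e$ be a point of its net within distance $\eta$ of $\Pi_{F_0}b/\|\Pi_{F_0}b\|$. Set
$$\hat b=b-\Pi_{F_0}b+\|\Pi_{F_0}b\|\,e .$$
Then $\hat b$ lies in the $k$-dimensional space $V=F_0+\mathbb Re$. For every $F\in\mathcal F$,
$$\|\Pi_Fb-\Pi_F\hat b\|\le\eta\|\Pi_{F_0}b\|\le\eta\|\Pi_Fb\|. \tag{8}$$

For each pair $(F_0,e)$ and each $F$, fix linear forms $\xi_1,\dots,\xi_k$ on $V$ that give the coordinates of $\Pi_Fv$ in an orthonormal basis of $\Pi_FV$. Zero forms are added if needed. Let $\ell=\lceil\sqrt k/\eta\rceil$, and consider the forms
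$$\xi_\mu-(t/\ell)\,\xi_\nu,\qquad 1\le\mu,\nu\le k,\quad t=-\ell,\dots,\ell .$$
As $F$ varies, there are $h=|\mathcal F|k^2(2\ell+1)$ of them. Define the *type* of $b$ to be the pair $(F_0,e)$ together with the signs of these forms at $\hat b$.

The maximal number $S(h,k)$ of sign vectors of $h$ linear forms in dimension $k$ satisfies $S(h,k)\le S(h-1,k)+2S(h-1,k-1)$. Hence
$$S(h,k)\le\sum_{j\le k}2^j\binom hj\le(2h+1)^k .$$
Since $2h+1\le31|\mathcal F|k^3/\theta$, the number of types is at most (7). So two of the vectors, $b$ and $b'$, have the same type.

Fix $F$, and choose $\nu$ maximizing $|\xi_\nu(\hat b)|$. This value is nonzero by (8), and $\xi_\nu(\hat b')$ has the same sign as $\xi_\nu(\hat b)$. For each $\mu$, the values of $\xi_\mu/\xi_\nu$ at $\hat b$ and $\hat b'$ lie in a common interval of length $1/\ell$. Thus the vectors $\xi(\hat b)/|\xi_\nu(\hat b)|$ and $\xi(\hat b')/|\xi_\nu(\hat b')|$ have norm at least $1$ and differ by at most $\sqrt k/\ell\le\eta$. The angle between $\Pi_F\hat b$ and $\Pi_F\hat b'$ is therefore at most $2\eta$. By (8), the angle between $\Pi_Fb$ and $\Pi_Fb'$ is at most $6\eta=\theta$. ∎

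The stepsize condition in the next theorem involves only pairs of columns. For columns $a_t$ of unit norm, it holds whenever $\lambda\le(1-\beta)(\sigma_m^2+\varepsilon)/2$.

**Theorem 4.3.** *Let $s\le k\le2s$ and $0<\beta<1$. If $L_2\le1-\beta$ and NDRT recovers $\mathcal C_s$ with budget $k$, then*
$$\log n\le Cm\big(k^2\log(2/\beta)+\log(\kappa m)\big) \tag{9}$$
*for an absolute constant $C$. In particular, if $\varepsilon\le\sigma_m^2$ and $n\ge3$, then*
$$m\ge\frac{c_\beta\log n}{s^2+\log\log n},$$
*where $c_\beta>0$ depends only on $\beta$.*

*Proof.* We work with the columns $b_t$. They have norm at most $1$, and any $k$ of them are independent, so $k\le m$. Put $\gamma=(\kappa m)^{-1/2}$ and $\theta=\beta\gamma/10$. For every $r\in\mathbb R^m$,
$$\sum_t\langle r,b_t\rangle^2\ge\gamma^2\|r\|^2\sum_t\|b_t\|^2 .$$
Hence $|\langle r,b_t\rangle|\ge\gamma\|r\|\|b_t\|$ for some $t$.

*Step 1: a small set of representative columns.* Given spanning vectors $c_t$, take an $\eta$-net of them in the norm whose unit ball is $\operatorname{conv}\{\pm c_t\}$. For every $r$, the maximum of $|\langle r,c_t\rangle|$ over the net is at least $1-\eta$ times the maximum over all $t$. Apply this to the $b_t$ with $\eta=\beta/2$, and to the $b_t/\|b_t\|$ with $\eta=1/2$. The union of the two nets is indexed by a set $R$ with $|R|\le(10/\beta)^m$, and for all $r$,
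$$\max_{t\in R}|\langle r,b_t\rangle|\ge\Big(1-\frac\beta2\Big)\|B^\top r\|_\infty,\qquad \max_{t\in R}\frac{|\langle r,b_t\rangle|}{\|b_t\|}\ge\frac\gamma2\|r\|. \tag{10}$$
In particular, the columns indexed by $R$ span $\mathbb R^m$.

Let $\mathcal F=\{F_W:W\subseteq R,\ |W|=k-1\}$, so that $|\mathcal F|\le|R|^{k-1}$. We will show that $n-|R|$ is at most (7). Taking logarithms and using $k\le m$ then gives (9).

Suppose otherwise. No column indexed outside $R$ lies in a member of $\mathcal F$. By Lemma 4.2, there are distinct $i,j\notin R$ with $\vartheta(i,j\mid W)\le\theta$ for all $(k-1)$-element sets $W\subseteq R$. Among these sets, choose $W$ minimizing $\operatorname{dist}(b_i,F_{W\cup\{j\}})$, and put $U=W\cup\{i,j\}$. Since $\vartheta(i,j\mid W)$ is acute, the columns indexed by $U$ are independent, as in the proof of Theorem 3.5.

*Step 2: the entries of $v^i$ on $W$ are large.* Fix $l\in W$, and let $\tilde b$ be the projection of $b_i$ onto $F_{U\setminus\{i,l\}}^\perp$. By Lemma 2.2, the minimal distance equals $\|\tilde b\|(1-\langle r_i,r_l\rangle^2)^{1/2}$. The second inequality in (10), applied to $\tilde b$, provides an index $t\in R$ outside $W\setminus\{l\}$. Replacing $l$ by $t$ gives a distance of at most $\|\tilde b\|(1-\gamma^2/4)^{1/2}$. By minimality, $|\langle r_i,r_l\rangle|\ge\gamma/2$. Since $\|d_l\|\ge1/\|b_l\|\ge1$, we obtain
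$$|v^i_l|\ge\frac\gamma2\|d_l\|\ge\frac\gamma2. \tag{11}$$

Next let $G=\|B^\top r_i\|_\infty>0$, and choose $t\in R$ with $|\langle r_i,b_t\rangle|\ge(1-\beta/2)G$. Then $t\notin W$. The vector $w=r_i-v^i_lb_l$ belongs to $v^i_ib_i+F_{U\setminus\{i,l\}}$. By the minimality of $W$ and (2), $\operatorname{dist}(w,\mathbb Rb_t)\ge1$. As $\|w\|^2=1+(v^i_l)^2\|b_l\|^2$, this means that
$$|\langle w,b_t\rangle|\le|v^i_l|\,\|b_l\|\,\|b_t\| .$$
Consequently,
$$|\langle r_i,b_t\rangle|\le|v^i_l|\big(\|b_l\|\|b_t\|+|\langle b_l,b_t\rangle|\big)\le|v^i_l|\max_\pm\tfrac12\|b_l\pm b_t\|^2\le L_2|v^i_l| .$$
Since $L_2\le1-\beta\le(1-\beta/2)^2$, it follows that
$$G\le(1-\beta/2)\,|v^i_l|. \tag{12}$$

*Step 3: exchanging $i$ and $j$ reverses the signs.* Lemma 2.2 gives $\|r_i+r_j\|\le\theta$. By (11) and (12), for each $l\in W$,
$$|v^j_l+v^i_l|\le\theta\|d_l\|\le\frac\beta5|v^i_l|,\qquad \|B^\top r_j\|_\infty\le G+\theta\le\Big(1-\frac{3\beta}{10}\Big)|v^i_l|<|v^j_l| .$$
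Thus $v^i_l$ and $v^j_l$ have opposite signs, and
$$v^i_l<-\|B^\top r_i\|_\infty\quad\text{or}\quad v^j_l<-\|B^\top r_j\|_\infty .$$
Both sup norms are at most $1$, while Lemma 2.2 shows that $v^i_j$ and $v^j_i$ are at most $-\cot\theta<-1$.

Together, $v^i$ and $v^j$ therefore have at least $|W|+2=k+1$ entries of the kind counted in Lemma 3.3(a). That lemma gives $k+1\le2(k-s)$, that is, $k\ge2s+1$. This contradiction proves (9). The last assertion follows from $\kappa\le2$, by treating the cases $m\le\log n$ and $m>\log n$ separately. ∎

### 4.3 Comparison with the existing guarantee

Let $m$ be a sufficiently large constant times $k\log(en/k)$, or $m=n$ if that is smaller. A suitably scaled random orthogonal projection satisfies $\sigma_1=\sigma_m$ and, with positive probability,
$$0.72\|v\|^2\le\|Av\|^2\le0.88\|v\|^2\qquad\text{for all }3k\text{-sparse }v;$$
see [2, 10]. Take any $\varepsilon>0$ and $\lambda=\sigma_m^2+\varepsilon$. Then (1) and (3) hold, $\kappa=1$ and $L_2\le0.88$. Hence, for $k\le2s$, the guarantee of [5] gives recovery from $O(s\log(en/s))$ measurements within the parameter ranges of Theorems 4.1 and 4.3.

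In particular, for both algorithms,
$$\frac{s\log n}{7\log(3\Lambda s)}\le m^*(s,s,n)\le Cs\log(en/s),\qquad m^*(s,2s+1,n)=2s+1 .$$
For fixed $s$, the first quantity is $\Theta(\log n)$. For fixed $s$ and $\beta\le0.12$, Theorem 4.3 is sharp up to a factor $O(\log\log n)$.

## 5 Conclusion

NDRT and NDRTP can recover all nonnegative $s$-sparse signals from a number of measurements independent of the signal length precisely when they retain at least $2s+1$ entries. They then need exactly $2s+1$ measurements, as NNLS does. The positive half resembles the removal of spurious critical points by overparameterization in low-rank semidefinite programming [7]. The negative half shows that no design of the measurements lowers the threshold. The proofs of the lower bounds for NDRT use only the matrix $B$, so they also apply to gradient ReLU-thresholding with a constant stepsize, with $B=\sqrt\lambda A$.

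Our results concern exact recovery from every initial point, which is the form of the guarantee in [5]. The lower bounds do not address runs started only at the origin, and Theorem 3.2 asserts no convergence rate or noise bound uniform in $n$. It remains open whether $m^*(s,k,n)$ is of order $s\log(en/s)$ throughout the range $s\le k\le2s$.

## References

[1] P. K. Agarwal, N. Rubin and M. Sharir, Approximate nearest neighbor search amid higher-dimensional flats, *Proc. ESA*, 2017.

[2] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, *Constr. Approx.* 28 (2008).

[3] A. Beck and Y. C. Eldar, Sparsity constrained nonlinear optimization: Optimality conditions and algorithms, *SIAM J. Optim.* 23 (2013).

[4] A. Beck and N. Hallak, On the minimization over sparse symmetric sets: Projections, optimality conditions, and algorithms, *Math. Oper. Res.* 41 (2016).

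[5] N. Bian, Z.-F. Sun, Y.-B. Zhao, J.-C. Zhou and N. Meng, Newton-direction-based ReLU-thresholding methods for nonnegative sparse signal recovery, arXiv:2602.15880, 2026.

[6] T. Blumensath and M. E. Davies, Iterative thresholding for sparse approximations, *J. Fourier Anal. Appl.* 14 (2008).

[7] N. Boumal, V. Voroninski and A. S. Bandeira, The non-convex Burer–Monteiro approach works on smooth semidefinite programs, *Proc. NIPS*, 2016.

[8] B. Bukh, P.-S. Loh and G. Nivasch, Classifying unavoidable Tverberg partitions, *J. Comput. Geom.* 8 (2017).

[9] C. Cartis and A. Thompson, A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing, arXiv:1309.5406.

[10] S. Dasgupta and A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, *Random Structures Algorithms* 22 (2003).

[11] D. L. Donoho and J. Tanner, Sparse nonnegative solution of underdetermined linear equations by linear programming, *Proc. Natl. Acad. Sci. USA* 102 (2005).

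[12] S. Foucart and D. Koslicki, Sparse recovery by means of nonnegative least squares, *IEEE Signal Process. Lett.* 21 (2014).

[13] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, *J. Complexity* 26 (2010).

[14] J.-J. Fuchs, Sparsity and uniqueness for some specific under-determined linear systems, *Proc. ICASSP*, 2005.

[15] E. Goles, F. Fogelman-Soulié and D. Pellegrin, Decreasing energy functions as a tool for studying threshold networks, *Discrete Appl. Math.* 12 (1985).

[16] Z. He, Q. Shu, Y. Wang and J. Wen, A ReLU-based hard-thresholding algorithm for non-negative sparse signal recovery, *Signal Process.* 215 (2024).

[17] P. Jain, A. Tewari and P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, arXiv:1410.5137.

[18] H. Liu and R. F. Barber, Between hard and soft thresholding: Optimal iterative thresholding algorithms, arXiv:1804.08841.

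[19] N. Meng and Y.-B. Zhao, Newton-step-based hard thresholding algorithms for sparse signal recovery, *IEEE Trans. Signal Process.* 68 (2020).

[20] A. Pór, Universality of vector sequences and universality of Tverberg partitions, arXiv:1805.07197.

[21] H. B. Zarucha and P. Jung, Non-negative sparse recovery at minimal sampling rate, arXiv:2409.00503.
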